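\documentclass[twoside]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Perfect Universal Steganography of Finite Memoryless Sources at the Average-Distortion Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perfect universal steganography of finite memoryless sources with a passive warden is studied under an average distortion constraint, for a fixed alphabet of size $q$ and a symmetric additive distortion measure. Message bits are fair, the encoder is randomized and chooses the payload length, and distortion and payload are averaged separately for each host. A code is given which uses no key, decodes without error, and exactly preserves the distribution of every memoryless source. Its rate comes within any prescribed gap of the Wang--Moulin capacity $C$, evaluated at the type of the host. The required host length $n$ and the expected work per host element are polynomial in the inverse of the gap. This removes the constant rate loss of partitioned permutation coding. Next, for types and distortion levels away from the boundary, the largest possible payload is shown to be $nC-(q/2)\log n+O(1)$ bits. The codes that attain this sharper value are not claimed to be efficient.
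\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{S}{teganography} is perfect when a signal that carries hidden information has exactly the distribution of a signal that does not~\cite{cachin}. It is universal when this is achieved without knowledge of that distribution. For memoryless sources, the two requirements force the encoder to output a rearrangement of its host. If every rearrangement is acceptable, then enumerating them gives an embedding rate close to the empirical entropy of the host~\cite{ryabko,balado}.

A real host must also remain recognizable, and so the distortion has to be limited. Balado and Haughton~\cite{balado} asked for the optimum embedding rate under such a limit. They gave a practical but suboptimal answer, partitioned permutation coding. On the other hand, Wang and Moulin~\cite{wang} found the capacity $C(\p,D)$ of perfect steganography for a source $\p$ and a distortion level $D$. Their general proof uses unstructured random codes, a long secret key and a nonzero error probability. Two questions are left by these works. Can this capacity be reached by a code which, like permutation coding, is efficient, keyless, error-free and exactly perfect? And how close to it can such a code come for a host of length $n$, if complexity is no object?

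We answer both questions for a fixed alphabet and a symmetric additive distortion measure, with distortion and payload measured by their expected values for each individual host.
\begin{itemize}
\item Theorem~\ref{thm:main} gives a keyless, error-free, perfect universal code of rate $C(\p,D)-O(\epsilon\log(1/\epsilon))$ for every host of type $\p$ and length $n\ge\epsilon^{-23}$. Its expected running time is $n$ times a polynomial in $1/\epsilon$.
\item Theorem~\ref{thm:limit} shows that, for $(\p,D)$ away from the boundary, the optimum payload is $nC(\p,D)-(q/2)\log n$ up to a bounded number of bits.
\end{itemize}

The main obstacle is exactness. Polar codes reproduce a target distribution only approximately, and the usual way of removing the discrepancy occasionally destroys the message. We avoid this by applying the polar transform to the \emph{ranks} of short blocks within their type classes. All messages of a given length then own exactly the same number of signals. Thanks to this balance, the discrepancy can be cancelled by a correction that never leaves the set of signals owned by the message being sent.

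Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:prior} discusses earlier results. Section~\ref{sec:code} builds the code for one segment of the host, and Section~\ref{sec:control} assembles the segments so that every host meets the constraint. Section~\ref{sec:limit} determines the optimum payload. Section~\ref{sec:compare} gives two numerical comparisons, and Section~\ref{sec:conclusions} closes the paper.

\section{Preliminaries}
\label{sec:prelim}
\paragraph{Notation}
Vectors are boldface, and random vectors are capitalized. The alphabet is $\mathcal{V}=\{1,\ldots,q\}$ with $q\ge2$. A host $\x\in\mathcal{V}^n$ has histogram $\hh$ and type $\p=\hh/n$. Its rearrangements form the type class $\T(\hh)$, of size $r(\hh)=n!/\prod_v h_v!$. The \emph{rank} of a vector is its lexicographic position in its type class, counted from zero. Ranking and unranking take polynomial time~\cite{cover73}. Logarithms are base~2, $h(\cdot)$ is the binary entropy function, and $t_+=\max(t,0)$. We will use the bounds
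\begin{equation}
nH(\p)-q\log(n+1)\le\log r(\hh)\le nH(\p),
\label{eq:types}
\end{equation}
and the fact that two probability mass functions (pmfs) on a fixed set whose entries differ by $O(\epsilon)$ have entropies that differ by $O(\epsilon\log(1/\epsilon))$; see~\cite{coverthomas}. Implied constants depend only on $q$ and on the distortion measure, unless stated otherwise.

\paragraph{Setting}
The distortion is $d(\x,\y)=\sum_i d(x_i,y_i)$. We assume that $d(v,v)=0$, and that $d(v,v')=d(v',v)$ is a positive rational for $v\ne v'$. The extreme positive values are $d_{\min}$ and $d_{\max}$. Squared error and Hamming distance, the two measures in~\cite{balado}, are included.

The encoder sees $\x$ and has private random coins. It first chooses a length $L\ge0$. It is then handed a message $m$ drawn uniformly from $\{0,1\}^L$, independently of everything else, and outputs $\Y\in\mathcal{V}^n$. The decoder is a fixed public function $\phi:\mathcal{V}^n\to\{0,1\}^*$, and the warden does not alter $\Y$. We call the code \emph{perfect} if
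\begin{enumerate}
\item $\phi(\Y)=m$ with probability one, for every host; and
\item whenever the host is independent and identically distributed (i.i.d.), with any pmf, $\Y$ has the same distribution as the host.
\end{enumerate}
The code \emph{meets distortion $D$ at $\x$} if $\E\{d(\x,\Y)\}\le nD$, and its embedding rate at $\x$ is $\rho(\x)\triangleq\E\{L\}/n$. These expectations are over the message and the coins, with the host fixed. The constraint thus corresponds to the average watermark power of~\cite{balado}. The benchmark is
\begin{equation}
C(\p,D)\triangleq\max_{\substack{X\sim\p,\;Y\sim\p\\ \E\{d(X,Y)\}\le D}}H(Y|X),
\label{eq:cap}
\end{equation}
which we abbreviate to $C$.

\begin{lemma}\label{lem:types}
Condition 2) holds if and only if, for every type class, a host uniform on that class yields an output uniform on that class.
\end{lemma}
\begin{IEEEproof}
For an i.i.d.\ host with pmf $\mathbf{f}$, the probability of the output $\y$ is
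$\sum_{\hh}\big(\prod_v f_v^{h_v}\big)\sum_{\x\in\T(\hh)}\Pr\{\y|\x\}$.
Monomials of degree $n$ are linearly independent on the simplex. Hence 2) holds exactly when the inner sum is one for $\y\in\T(\hh)$ and zero otherwise.
\end{IEEEproof}

In particular, $\Y$ is almost surely a rearrangement of $\x$. The lemma also explains why $L$ must be allowed to vary, as it does in~\cite{ryabko}. A constant length $k$ on $\T(\hh)$ would make $2^k$ a divisor of $r(\hh)$, and Legendre's formula then gives $k\le q\log(2n)$.

\section{Prior Work}
\label{sec:prior}
Cachin~\cite{cachin} defined perfect steganography and gave a universal scheme that is perfect only asymptotically. Ryabko and Ryabko~\cite{ryabko} obtained exact perfection at the entropy rate, with no key and no decoding errors. Their use of ranks within type classes parallels Elias's randomness extractor~\cite{elias}. Balado and Haughton~\cite{balado} implemented permutation coding through adaptive arithmetic coding. Garivier~\cite{garivier} has recently given a realization of the unconstrained scheme based on the Peres transform.

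As for distortion, Sallee~\cite{sallee} limits it while preserving a parametric model of the host. Partitioned permutation coding~\cite{balado} preserves the histogram itself, by rearranging freely within the parts of a partition known to the decoder. Section~\ref{sec:compare} shows that this structure can lose a constant amount of rate, whichever partition is chosen.

The capacity of perfect steganography was studied by Comesa\~na and P\'erez-Gonz\'alez~\cite{comesana} and by Wang and Moulin, and formula~\eqref{eq:cap} is~\cite[Proposition~3]{wang}. Perfection is obtained there by randomizing a binning code with a secret permutation, whose entropy is $\log n!$ bits. Their criterion differs from ours: they bound the distortion almost surely and tolerate a vanishing error probability, whereas we bound its average and tolerate no errors. They also treat active wardens, which we do not.

Efficient low-distortion embedding is usually done with syndrome codes, such as trellis codes~\cite{filler} or polar codes~\cite{ji}. These are not designed to preserve an unknown source distribution. Polar codes~\cite{arikan} with randomized successive encoding~\cite{korada,honda} can match a known distribution with vanishing statistical distance~\cite{chou}. Guo et al.~\cite{guo} use this approach, with a key, for covert watermarking. We know of no earlier code that is perfect and universal and approaches~\eqref{eq:cap} with length and complexity polynomial in the inverse gap, nor of a determination of the optimum payload to within $O(1)$ bits.

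Several of our tools are borrowed. Besides successive encoding and Elias's extraction, we use multilevel coding~\cite{imai} and Ar\i kan's Monte Carlo code design~\cite{arikan}. Accepting a proposal, or else sampling from the missing mass, is the classical construction of a maximal coupling~\cite{thorisson}. What we add is a way to carry it out efficiently within each decoding set. Section~\ref{sec:limit} uses random binning, doubly exponential concentration in the spirit of~\cite{cuff}, and ball estimates of the kind used for the redundancy of lossy compression~\cite{zhang}; see~\cite{tan} for recent work on that problem.

\section{Polar Coding of Permutation Ranks}
\label{sec:code}
This section and the next prove the following result. Time is counted in operations on words of $O(\log n)$ bits, including the drawing of a random word.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that the following holds whenever $\epsilon$ is a power of $1/2$ that is small enough in terms of $q$ and $d$. Let $n\ge\epsilon^{-23}$, and let $D\ge0$ be a rational given with $O(\log n)$ bits. There is a perfect code that meets distortion $D$ at every $\x\in\mathcal{V}^n$ and satisfies
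\[
\rho(\x)\ge C(\p,D)-O(\epsilon\log(1/\epsilon)),
\]
where $\p$ is the type of $\x$. Decoding takes time $O(n\epsilon^{-c_0})$. Encoding takes expected time $O(n\epsilon^{-c_0})$ for every host, whatever message is supplied. Both bounds include the construction of the code from $(n,D,\epsilon)$.
\end{theorem}

The smallest admissible $\epsilon$ gives a polynomial-time code whose gap is $O(n^{-1/23}\log n)$, uniformly over hosts and distortion levels. From now on we write
\[
\zeta\triangleq\epsilon\log(1/\epsilon),\qquad B\triangleq\epsilon^{-3},\qquad N\triangleq\epsilon^{-5}.
\]
A \emph{block} consists of $B$ symbols, and a \emph{segment} of $N$ blocks. Encoder and decoder both know $\p$, because it is also the type of the output.

\subsection{Exact completion of an approximate encoder}
Both of our theorems rely on the next observation. Let $\mathcal{Y}$ be a finite set. Let $\mathcal{Y}_m$, $m\in\{0,1\}^k$, be disjoint subsets of \emph{equal size}, which together cover a fraction $\kappa$ of $\mathcal{Y}$. The decoder maps $\mathcal{Y}_m$ to $m$ and all other points to the empty string. Consider an encoder with three steps:
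\begin{enumerate}
\item Length step: draw a uniform point of $\mathcal{Y}$. If it lies in no $\mathcal{Y}_m$, set $L=0$ and output it. Otherwise discard it, set $L=k$ and receive $m$.
\item Trial step: run a procedure, depending on the host and on $m$, which either outputs a point of $\mathcal{Y}_m$ or fails.
\item Repair step: after a failure, output $\y\in\mathcal{Y}_m$ with probability proportional to $1-\psi(\y)$.
\end{enumerate}
Here $\psi(\y)/|\mathcal{Y}|$ is the unconditional probability that $\y$ is output in the trial step when the host is uniform on $\mathcal{Y}$.

\begin{lemma}\label{lem:complete}
Suppose that $\psi(\y)<1$ for all $\y$. Then decoding is always correct, and a host uniform on $\mathcal{Y}$ yields an output uniform on $\mathcal{Y}$.
\end{lemma}
\begin{IEEEproof}
Correctness is immediate. A point outside the sets $\mathcal{Y}_m$ is output with probability $1/|\mathcal{Y}|$. The trial step is entered with message $m$ with probability $\kappa2^{-k}=|\mathcal{Y}_m|/|\mathcal{Y}|$. Therefore the repair step is entered with message $m$ with probability $\sum_{\y\in\mathcal{Y}_m}(1-\psi(\y))/|\mathcal{Y}|$. It follows that this step adds exactly $(1-\psi(\y))/|\mathcal{Y}|$ to the probability of each $\y\in\mathcal{Y}_m$.
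\end{IEEEproof}

We need decoding sets of equal size, a trial that seldom fails and has low distortion, and a way to repair without computing $\psi$.

\subsection{A rearrangement channel on blocks}
\label{sec:channel}
Let $P$ be a symmetric rational joint pmf that is feasible in~\eqref{eq:cap} and whose value is at least $C-\epsilon$. Symmetry costs nothing, since averaging a coupling with its transpose preserves feasibility and does not decrease its entropy. Finding $P$ is a concave maximization over a rational polytope of fixed dimension. Both parties solve it with the same deterministic algorithm, in time polynomial in $\log n$~\cite{gls}. Put $c_1\triangleq7d_{\max}/d_{\min}$, and define a symmetric matrix $\Gamma$ with zero diagonal by
\[
\Gamma_{v,v'}\triangleq\big\lfloor B\,(P(v,v')-c_1\epsilon)_+\big\rfloor,\qquad v\ne v'.
\]

A block histogram $\bt$ is \emph{typical} if $\|\bt/B-\p\|_\infty\le2\epsilon$. By~\eqref{eq:types} and the continuity of entropy, there is a constant $c_2$ such that $|\log r(\bt)/B-H(\p)|\le c_2\zeta$ for typical $\bt$, and $|H(\mathbf{f})-H(\p)|\le c_2\zeta$ whenever $\|\mathbf{f}-\p\|_\infty\le2\epsilon$. Both parties compute, by a fixed rule, an integer $b$ with
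\begin{equation}
H(\p)-(c_2+2)\zeta\le b/B\le H(\p)-(c_2+1)\zeta.
\label{eq:b}
\end{equation}
Then every typical $\bt$ satisfies
\begin{equation}
b+\zeta B\le\log r(\bt)\le b+O(\zeta B).
\label{eq:rt}
\end{equation}

If $\Gamma=0$, then $P$ is within $O(\epsilon)$ of the diagonal coupling. If $b\le0$, then $H(\p)=O(\zeta)$. In both cases $C=O(\zeta)$, and for such a type the theorem is met by sending the host unchanged with $L=0$. We assume henceforth that $\Gamma\ne0$ and $b\ge1$. At least one entry of $P$ has then been reduced by $c_1\epsilon$, so that
\begin{equation}
0\le\sum_{v,v'}\Gamma_{v,v'}\,d(v,v')\le B(D-7\epsilon d_{\max}).
\label{eq:slack}
\end{equation}

Let $\bt$ be typical. Row $v$ of $\Gamma$ is either zero or has sum at most $B(p_v-c_1\epsilon)\le t_v$. We may thus fill in the diagonal to obtain a symmetric nonnegative integer matrix $\Gamma^{\bt}$ with row sums $\bt$. Entrywise, $\Gamma^{\bt}/B=P+O(\epsilon)$. For a block $\x$ with histogram $\bt$, let $\mathcal{N}(\x)$ be the set of blocks whose joint histogram with $\x$ is $\Gamma^{\bt}$. Its size is the multinomial coefficient of $\Gamma^{\bt}$ divided by $r(\bt)$. Hence~\eqref{eq:types} gives
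\begin{equation}
\log|\mathcal{N}(\x)|\ge B(C-O(\zeta)).
\label{eq:shell}
\end{equation}
For a block with an atypical histogram, put $\mathcal{N}(\x)=\{\x\}$.

Let $V(\cdot|\x)$ be uniform on $\mathcal{N}(\x)$, and extend $V$ to segments by acting independently on their blocks. This channel preserves all block histograms. Since $\Gamma^{\bt}$ is symmetric,
\begin{equation}
V(\y|\x)=V(\x|\y).
\label{eq:sym}
\end{equation}
Fix a pmf $\p'$ with $\|\p'-\p\|_\infty\le\epsilon$, to be specified in Section~\ref{sec:control}. The \emph{reference law} of a pair of segments $(\X,\Y)$ is obtained by drawing $\X$ i.i.d.\ from $\p'$ and $\Y$ from $V(\cdot|\X)$. By~\eqref{eq:sym}, $\Y$ is also i.i.d.\ with pmf $\p'$. By Hoeffding's inequality~\cite{hoeffding}, each block is atypical with probability at most $2qe^{-2/\epsilon}$.

\subsection{Decoding algorithm}
Write the rank of the $j$-th block of a segment $\y$ as
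\[
2^ba_j+\sum_{l=1}^b2^{b-l}s_{l,j},\qquad s_{l,j}\in\{0,1\}.
\]
The segment is \emph{regular} if $a_j<\lfloor r(\bt_j)/2^b\rfloor$ for all $j$, where $\bt_j$ is the histogram of block $j$. Given its histogram, a block of an i.i.d.\ segment has a uniform rank. So~\eqref{eq:rt} shows that, under the reference law,
\begin{equation}
\Pr\{\Y\text{ irregular}\}\le N\big(2qe^{-2/\epsilon}+2^{-\zeta B}\big)\le\epsilon/2.
\label{eq:irr}
\end{equation}

For each level $l$, apply Ar\i kan's polar transform of length $N$, an invertible binary linear map, to $(s_{l,1},\ldots,s_{l,N})$. Concatenating the results for $l=1,\ldots,b$ gives bits $u_1,\ldots,u_{bN}$. Let $\F\subseteq\{1,\ldots,bN\}$ be any index set, and let $k=|\F|$. The decoder returns $(u_i)_{i\in\F}$ if $\y$ is regular, and the empty string otherwise.

Let $\mathcal{Y}$ be the set of segments with prescribed block histograms, and let $\mathcal{Y}_m$ consist of its regular members that decode to $m$. The map $\y\mapsto(\mathbf{a},\mathbf{u})$ is a bijection from the regular members of $\mathcal{Y}$ onto
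\[
\prod_{j=1}^N\big\{0,\ldots,\lfloor r(\bt_j)/2^b\rfloor-1\big\}\times\{0,1\}^{bN}.
\]
Consequently the sets $\mathcal{Y}_m$ have exactly the same size, and each is easily sampled uniformly. The regular fraction is $\kappa=\prod_j2^b\lfloor r(\bt_j)/2^b\rfloor/r(\bt_j)$.

\subsection{Encoding algorithm}
\label{sec:enc}
Let $(\boldsymbol{A},\boldsymbol{U})$ be the variables $(\mathbf{a},\mathbf{u})$ of $\Y$ under the reference law, and define
\begin{align*}
\pi_i(u)&\triangleq\Pr\{U_i=u\mid\X,\boldsymbol{A},U_1,\ldots,U_{i-1}\},\\
\tau_i&\triangleq\E\{|\pi_i(0)-1/2|\}.
\end{align*}
As a function of the conditioning values, $\pi_i$ depends only on $V$, and so it is defined for every host segment. When $V(\y|\x)>0$, put
\[
\Lambda\triangleq\prod_{i\in\F}2\pi_i(u_i),\qquad
g(\x,\y)\triangleq(1-\epsilon)\,\kappa\min(1,1/\Lambda).
\]
Given a host segment $\x$, the encoder takes the set $\mathcal{Y}$ that contains it and performs the length step. The other two steps are as follows.

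\textit{Trial step.} Draw $\mathbf{a}$ from the law of $\boldsymbol{A}$ given $\X=\x$. For $i=1,\ldots,bN$, let $u_i$ be the next message bit if $i\in\F$, and draw $u_i$ from $\pi_i$ otherwise. Fail if $\pi_i(u_i)=0$ at any stage. If this does not happen, $(\mathbf{a},\mathbf{u})$ defines a segment $\y$ with $V(\y|\x)>0$. Fail if $\y$ is irregular. Otherwise output it with probability $(1-\epsilon)\min(1,\Lambda)$, and fail with the remaining probability.

\textit{Repair step.} Draw $\y$ uniformly from $\mathcal{Y}_m$, draw a fictitious host $\tilde{\x}$ from $V(\cdot|\y)$, and output $\y$ with probability $1-g(\tilde{\x},\y)$. Repeat until there is an output.

We say that the segment \emph{succeeds} if its output comes from the trial step.

\begin{lemma}\label{lem:segment}
For every $\F$, decoding is always correct, and a host uniform on $\mathcal{Y}$ yields an output uniform on $\mathcal{Y}$. A segment that succeeds carries $|\F|$ bits and has distortion at most $BN(D-7\epsilon d_{\max})$. A host segment drawn i.i.d.\ from $\p'$ succeeds with probability at least $1-2\epsilon-\sum_{i\in\F}\tau_i$.
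\end{lemma}
\begin{IEEEproof}
Let $\y\in\mathcal{Y}_m$ and $V(\y|\x)>0$. By the chain rule, the trial step with inputs $\x$ and $m$ proposes $\y$ with probability $2^kV(\y|\x)/\Lambda$. Multiplying by $\kappa2^{-k}$ and by the acceptance probability gives
\begin{equation}
\Pr\{\text{success with output }\y\mid\x\}=V(\y|\x)\,g(\x,\y).
\label{eq:succ}
\end{equation}
Using~\eqref{eq:sym},
\[
\psi(\y)=\sum_{\tilde{\x}}V(\tilde{\x}|\y)\,g(\tilde{\x},\y)\le1-\epsilon.
\]
A repair round that draws $\y$ thus outputs it with probability $1-\psi(\y)$, and Lemma~\ref{lem:complete} applies. The distortion bound follows from~\eqref{eq:slack}.

By~\eqref{eq:succ}, the success probability is the expectation, under the reference law, of a product of four factors in $[0,1]$. They are $1-\epsilon$, $\kappa$, the indicator that $\Y$ is regular, and $\min(1,1/\Lambda)$. The second and third have mean at least $1-\epsilon/2$, by~\eqref{eq:irr}. For the fourth,
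\[
1-\min(1,1/\Lambda)\le\sum_{i\in\F}\Big(1-\frac{1}{2\pi_i(U_i)}\Big)_+,
\]
and the $i$-th term has mean $\E\{\sum_u(\pi_i(u)-1/2)_+\}=\tau_i$. Adding the four deficits proves the last claim.
\end{IEEEproof}

\textit{Complexity.} All these probabilities can be computed exactly. For a block $\x$, the number of members of $\mathcal{N}(\x)$ with a given prefix is zero or a product of multinomial coefficients. The number that precede a given block is a sum of at most $qB$ such terms. Prescribing $a_j,s_{1,j},\ldots,s_{l,j}$ confines the rank to an interval, whose endpoints can be unranked. So the conditional probabilities of $s_{l,j}$, given the host, $a_j$ and the earlier levels, are computable ratios of $O(B)$-bit integers.

Under this conditioning the blocks are independent. The successive cancellation recursion~\cite{arikan}, run on unnormalized counts, then yields the $\pi_i$ of one level with $O(N\log N)$ operations on $O(BN)$-bit integers. Each repair round stops with probability at least $\epsilon$. Hence a segment is processed in expected time polynomial in $1/\epsilon$, with an absolute exponent, for every host and message.

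\subsection{Embedding rate}
We use the following consequence of the results of Mondelli, Hassani and Urbanke~\cite[Lemma~6, with the function constructed in the proof of Theorem~2]{mhu}. There is an absolute constant $c$ such that, for every binary-input memoryless symmetric channel and every power of two $N$, the Bhattacharyya parameters of the $N$ synthetic channels obey
\begin{equation}
\frac1N\sum_{i=1}^N\big(Z_i(1-Z_i)\big)^{1/400}\le c\,N^{-1/4.714}.
\label{eq:mhu}
\end{equation}

\begin{lemma}\label{lem:polar}
At least $BN(C-O(\zeta))$ indices satisfy $\tau_i\le N^{-2}$.
\end{lemma}
\begin{IEEEproof}
Put $Z_i=2\E\{\sqrt{\pi_i(0)\pi_i(1)}\}$ and $H_i=\E\{h(\pi_i(0))\}$. The inequality $h(t)\le2\sqrt{t(1-t)}$ and Jensen's inequality give
\begin{equation}
H_i\le Z_i\le\sqrt{1-4\tau_i^2}.
\label{eq:hz}
\end{equation}

Fix a level. Let $S_j$ be the bit of block $j$ at that level, and let $O_j$ collect the $j$-th host block, $A_j$, and the bits of block $j$ at earlier levels. The pairs $(S_j,O_j)$ are i.i.d. Consider the symmetric channel $w\mapsto(w\oplus S_j,O_j)$ with uniform inputs. Its first outputs are independent of all the pairs $(S_j,O_j)$. By linearity of the transform, the posteriors of its synthetic channels therefore equal the $\pi_i$ of this level, up to known flips. Thus~\eqref{eq:mhu} applies to the $Z_i$ of each level. The fraction of indices with $N^{-4}<Z_i<1-N^{-4}$ is then at most
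\[
c\,(2N^4)^{1/400}N^{-1/4.714}=O(N^{-1/5})=O(\epsilon).
\]

Given $\X$, the segment $\Y$ and the pair $(\boldsymbol{A},\boldsymbol{U})$ determine each other. Hence
\[
\sum_iH_i=H(\Y|\X)-H(\boldsymbol{A}|\X)\ge BN(C-O(\zeta)).
\]
Here we used~\eqref{eq:shell} and~\eqref{eq:rt} for typical blocks; atypical blocks have probability $O(\epsilon)$ and contribute zero to both entropies. Since $H_i\le Z_i\le1$ and $b\le B\log q$, the indices with $Z_i<1-N^{-4}$ contribute only $O(\epsilon BN)$ to the sum. At least $BN(C-O(\zeta))$ indices remain, and~\eqref{eq:hz} gives $\tau_i\le N^{-2}$ for each of them.
\end{IEEEproof}

To find such indices, draw $\epsilon^{-11}=N^2/\epsilon$ independent samples from the reference law. Let $\F$ contain the indices for which the sample mean of $|\pi_i(0)-1/2|$ is at most $2N^{-2}$. By the Chernoff bounds for variables in $[0,1]$, an index with $\tau_i\le N^{-2}$ is missed with probability at most $e^{-1/(3\epsilon)}$. An index with $\tau_i\ge4N^{-2}$ is included with probability at most $e^{-1/(2\epsilon)}$. A union bound shows that, with probability at least $1-\epsilon$,
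\begin{equation}
|\F|\ge BN(C-O(\zeta)),\qquad\sum_{i\in\F}\tau_i\le\frac{4b}{N}\le\epsilon.
\label{eq:good}
\end{equation}

\section{Distortion Control for Individual Hosts}
\label{sec:control}
Two difficulties remain. Both parties must obtain the same $\F$, and the segments of a fixed host need not resemble i.i.d.\ sequences. A common random seed solves both. Because Lemma~\ref{lem:segment} gives perfection for every $\F$, the seed need not be secret, and it can travel inside the output signal.

\subsection{The complete code}
Let $R\triangleq\epsilon^{-17}$. Let $n_0$ be the least integer not below $\epsilon^{-21}\lceil\log n\rceil$ for which $R$ divides $n'\triangleq n-n_0$. Since $n\ge\epsilon^{-23}$ and $\epsilon$ is small, $n_0\le\epsilon n$. The first $n_0$ positions form the \emph{header}, and the others the \emph{tail}.

A \emph{seed} has two parts. The first is a permutation of $R$ rows, together with $R$ cyclic shifts modulo $n'/R$. The second drives the Monte Carlo design. For each of its $\epsilon^{-11}N$ blocks it contains $B$ integers modulo $n'$ and one integer modulo $B!$. When uniform, these generate exact reference samples for any $\p'$ with denominator $n'$, because $|\mathcal{N}(\x)|$ divides $B!$. We number the seeds from $0$ to $w-1$ in mixed radix, and note that
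\begin{equation}
\log w=O(\epsilon^{-19}\log n).
\label{eq:w}
\end{equation}
The encoder proceeds as follows.
\begin{enumerate}
\item Header step: for $i=1,\ldots,n_0$, swap position $i$ with a uniform position in $\{i,\ldots,n\}$. Then shuffle the header again, uniformly and independently. Let $\p'$ be the type of the resulting tail, so that $\|\p'-\p\|_\infty\le n_0/n\le\epsilon$.
\item Seed step: let $r_0$ be the number of rearrangements of the header. The header is \emph{valid} if its rank is below $w\lfloor r_0/w\rfloor$, and the seed is then its rank modulo $w$. If it is not valid, output the current signal with $L=0$.
\item Interleaving step: write the tail as an array with $R$ rows, and shift and permute the rows as the seed dictates. Cut each column into segments; note that $BN=\epsilon^{-8}$ divides $R$.
\item Embedding step: compute $\F$ from the seed. Perform the length step in every segment, and let $L$ be the total. Split the message accordingly, complete the encoding of the segments with independent coins, and undo the interleaving.
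\end{enumerate}
The decoder reads $\p$, $\p'$ and the header from the received signal. If the header is valid, it rebuilds $\F$ and the interleaver and concatenates the decodings of the segments. Otherwise it returns the empty string.

\subsection{Proof of Theorem~\ref{thm:main}}
\textit{Perfection.} Decoding is correct by Lemma~\ref{lem:segment}. Let the host be uniform on a type class. The header step permutes positions independently of the host, and so it preserves uniformity. Condition on the header. The tail is then uniform on its own type class, and it is left alone if the header is invalid. If the header is valid, $\F$ and the interleaver are fixed. Condition further on all block histograms. The segments are now independent and uniform on their sets $\mathcal{Y}$, and by Lemma~\ref{lem:segment} so are their outputs. Hence the output is uniform on the type class, and Lemma~\ref{lem:types} applies.

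\textit{Validity.} Now fix any host $\x$. The header is a sample without replacement from $\x$. By~\cite{hoeffding}, its type is within $\epsilon$ of $\p$, except with probability $2qe^{-2\epsilon^2n_0}\le\epsilon$. In that case its entropy is at least $\zeta\ge\epsilon$, by~\eqref{eq:b} and $b\ge1$. Then~\eqref{eq:types} and~\eqref{eq:w} give
\[
\log r_0\ge\epsilon n_0-q\log(n+1)\ge\log(w/\epsilon).
\]
So the header is valid with probability at least $1-2\epsilon$.

\textit{Success of the segments.} Condition on the tail and on validity. Owing to the second shuffle, the seed is uniform, and its two parts are independent. The set $\F$ satisfies~\eqref{eq:good} with probability at least $1-\epsilon$.

A given segment is read from $BN$ distinct random rows, at an independent uniform position in each. This is the law of $BN$ independent uniform positions of the tail, conditioned on no row being repeated. A repetition has probability at most $(BN)^2/R=\epsilon$. The segment is therefore within total variation distance $\epsilon$ of an i.i.d.\ sequence with pmf $\p'$. By Lemma~\ref{lem:segment}, with probability at least $1-5\epsilon$, both~\eqref{eq:good} holds and the segment succeeds.

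\textit{Distortion and rate.} The header step alters at most $2n_0\le2\epsilon n$ positions, and we charge $d_{\max}$ to each. At every other position the distortion is the one caused by the segment encoder, if any. Hence
\begin{align*}
\E\{d(\x,\Y)\}&\le2\epsilon nd_{\max}+n(D-7\epsilon d_{\max})+5\epsilon nd_{\max}\\
&=nD.
\end{align*}
Counting only the successful segments,
\[
\rho(\x)\ge(1-2\epsilon)(1-5\epsilon)\frac{n'}{n}\,(C-O(\zeta))_+\ge C-O(\zeta).
\]

\textit{Time.} The header and the design take time polynomial in $1/\epsilon$ and $\log n$. Interleaving takes time $O(n)$. There are fewer than $n$ segments, each with the cost found in Section~\ref{sec:enc}. This completes the proof.\hfill$\blacksquare$

\section{Optimum Embedding Rate}
\label{sec:limit}
We now drop the complexity requirement. Let $D_0(\p)\triangleq\sum_{v,v'}p_vp_{v'}d(v,v')$, which is the average distortion of unconstrained permutation coding. For a fixed $\theta>0$, call $(\p,D)$ \emph{interior} if
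\[
\min_vp_v\ge\theta,\qquad\theta\le D\le D_0(\p)-\theta.
\]
In this section and in the Appendix, constants may also depend on $\theta$.

\begin{theorem}\label{thm:limit}
There are constants $c_3$ and $n_*$, depending only on $q$, $d$ and $\theta$, such that the following holds for $n\ge n_*$ and $D\ge0$.
\begin{enumerate}
\item[a)] If a perfect code meets distortion $D$ at a host $\x$ of type $\p$, and $(\p,D)$ is interior, then
\[
n\rho(\x)\le nC(\p,D)-\frac q2\log n+c_3.
\]
\item[b)] There is a perfect code that meets distortion $D$ at every host and satisfies
\[
n\rho(\x)\ge nC(\p,D)-\frac q2\log n-c_3
\]
at every host $\x$ whose type $\p$ makes $(\p,D)$ interior.
\end{enumerate}
\end{theorem}

\subsection{Geometry of a type class}
Fix an interior pair, and write $\T=\T(\hh)$ and $r=r(\hh)$. From here on, $P$ denotes the exact maximizer in~\eqref{eq:cap}. It is unique by strict concavity, and hence symmetric. Some mixture of the diagonal and product couplings is feasible and strictly positive. Since $-t\log t$ has infinite slope at zero, $P$ is strictly positive too. The Lagrange conditions then give
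\begin{equation}
P(v,v')=f_1(v)f_2(v')\,2^{-\lambda d(v,v')},\qquad\lambda\ge0.
\label{eq:gibbs}
\end{equation}
The product coupling is infeasible, so $\lambda>0$ and $P$ has distortion exactly $D$.

We need these quantities to be uniformly nondegenerate. Put $I\triangleq H(\p)-C$. Pinsker's inequality gives $I\ge2\theta^2/d_{\max}^2$. Any coupling $P'$ of $\p$ with itself that has distortion $D'$ satisfies
\[
H(P')\le-\textstyle\sum P'\log P=H(P)+\lambda(D'-D).
\]
The diagonal and product couplings give $\lambda D\le C$ and $I\le\lambda d_{\max}$, respectively. Thus $\lambda$, $C$ and $I$ are all $\Theta(1)$. Moreover, \eqref{eq:gibbs} implies
$P(v,v')P(t,t')\ge2^{-2\lambda d_{\max}}P(v,t')P(t,v')$. Summing over $t$ and $t'$,
\begin{equation}
P(v,v')\ge2^{-2\lambda d_{\max}}p_vp_{v'}=\Omega(1).
\label{eq:pos}
\end{equation}

Let $W(v'|v)=P(v,v')/p_v$. By~\eqref{eq:gibbs}, all $\x,\y\in\T$ satisfy
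\begin{equation}
W^n(\y|\x)=W^n(\x|\y)=2^{-nC-\lambda(d(\x,\y)-nD)}.
\label{eq:wn}
\end{equation}
Let $d_1\le\cdots\le d_r$ be the distortions from $\x$ to the members of $\T$. This list is the same for all $\x\in\T$. Put $M_0\triangleq2^{nC}n^{-q/2}$. The next estimate is proved in the Appendix.

\begin{lemma}\label{lem:ball}
For $1\le j\le r$,
\[
\lambda(d_j-nD)\ge\log(j/M_0)-O(1).
\]
For large $n$ and integers $j$ with $M_0/n\le j\le nM_0$, we have $j\le r$ and
\[
\lambda(d_j-nD)\le\log(j/M_0)+O(1).
\]
\end{lemma}

\subsection{Upper bound}
By Lemma~\ref{lem:types} the output lies in $\T$. Given $L=k$, the $2^k$ messages are equally likely and have disjoint decoding sets. The conditional mean distortion is therefore at least $2^{-k}\sum_{j\le2^k}d_j$. Since $2^{-k}\sum_{j\le2^k}\log j\ge k-\log e$, Lemma~\ref{lem:ball} gives, after averaging over $L$,
\begin{equation}
\lambda\big(\E\{d(\x,\Y)\}-nD\big)\ge\E\{L\}-\log M_0-O(1).
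\label{eq:converse}
\end{equation}
The left-hand side is not positive, which proves part~a).\hfill$\blacksquare$

The bound survives if the parties share a secret key independent of the host. Indeed, Lemma~\ref{lem:types} still forces the output into $\T$, and~\eqref{eq:converse} can be averaged over the key. In view of part~b), such a key is worth only $O(1)$ bits of payload in this setting.

\subsection{Lower bound}
Each type class can be treated separately, because the decoder sees the type. On classes that are not interior the host is sent unchanged with $L=0$. On an interior class, let $c_4$ be a large constant and put
\begin{gather*}
k=\lfloor\log M_0-c_4\rfloor,\qquad M=2^k,\\
K=M\lceil4\ln n\rceil,\qquad\eta=n^{-2}.
\end{gather*}
For large $n$, both $M$ and $K$ lie in the range of Lemma~\ref{lem:ball}. Both $M$ and $r/M$ are $2^{\Omega(n)}$, since $C$ and $I$ are $\Omega(1)$.

For each distortion value, the pairs in $\T\times\T$ at that distortion form a regular bipartite graph. By K\H{o}nig's theorem, this graph splits into perfect matchings. We obtain bijections $\sigma_1,\ldots,\sigma_r$ of $\T$ such that, for every $\x$, the points $\sigma_j\x$ are distinct and $d(\x,\sigma_j\x)=d_j$. The \emph{list} of $\x$ is $\sigma_1\x,\ldots,\sigma_K\x$.

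Label the points of $\T$ independently. Each point receives each $m\in\{0,1\}^k$ with probability $\gamma=(1-\eta)/M$, and stays unlabeled with probability $\eta$. Let $j(\x,m)$ be the first position with label $m$ in the list of $\x$, or $\infty$ if there is none. The \emph{load} $\ell(\y)$ is the number of pairs $(\x,m)$ for which this position exists and holds $\y$.

\begin{lemma}\label{lem:label}
For large $n$ there is a labeling such that:
\begin{enumerate}
\item[i)] each label is used at most $\lfloor r/M\rfloor$ times;
\item[ii)] for every $\x$ and every integer $1\le i\le K/M$, the fraction of messages with $j(\x,m)>iM$ is at most $e^{-i/2}+\eta$;
\item[iii)] $\ell(\y)\le(1+3\eta)M$ for every $\y$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
There are $2^{O(n)}$ conditions, so it is enough to show that each fails with probability $\exp(-2^{\Omega(n)})$.

The count in i) is binomial with mean $(1-\eta)r/M$. It exceeds $r/M$ with probability $\exp(-\Omega(\eta^2r/M))$.

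The fraction in ii) has mean $(1-\gamma)^{iM}\le e^{-i/2}$. It depends on $iM$ labels, each of which changes it by at most $1/M$. The bounded differences inequality limits the failure probability to $\exp(-2\eta^2M/i)$.

For iii), an unlabeled point has load zero, so condition on $\y$ having label $m$. For $\z\ne\y$, let $\xi_{\z}$ indicate that $\z$ has label $m$. Then
\[
\ell(\y)=\sum_{j=1}^K\prod_{i<j}\big(1-\xi_{\sigma_i\sigma_j^{-1}\y}\big),
\]
whose mean is at most $1/\gamma\le(1+2\eta)M$. Let $c_{\z}\le K$ be the number of hosts whose list contains both $\y$ and $\z$. Switching $\xi_{\z}$ from zero to one lowers the load by an amount in $[0,c_{\z}]$. When the indicators are revealed one at a time, the martingale increments thus have the form $-\delta(\xi_{\z}-\gamma)$, where $\delta\in[0,c_{\z}]$ is determined by the past. For $t\ge0$, conditionally on the past,
\[
\E\{e^{-t\delta(\xi_{\z}-\gamma)}\}\le e^{\gamma(e^{-t\delta}-1+t\delta)}\le e^{\gamma t^2c_{\z}^2/2}.
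\]
Multiplying these bounds and optimizing over $t$, we get
\begin{equation}
\Pr\{\ell(\y)>(1+3\eta)M\}\le\exp\Big(-\frac{\eta^2M^3}{2\sum_{\z}c_{\z}^2}\Big).
\label{eq:load}
\end{equation}

It remains to show that lists overlap little. Let $W_2$ be the composition of $W$ with itself. By~\eqref{eq:wn} and Lemma~\ref{lem:ball}, $W^n$ is $\Omega(2^{-nC}/n)$, in either direction, between a host and any member of its list. Therefore
\begin{equation}
c_{\z}\le O(n^2)\,2^{2nC}\,W_2^n(\z|\y).
\label{eq:cz}
\end{equation}
Let $Y\to X\to Z$ be a Markov chain with $Y\sim\p$ and both transitions equal to $W$. Then $H(Z|Y)=C+\iota$, where
\begin{align*}
\iota&=\sum_{y,x}P(y,x)\,\mathrm{KL}\big(W(\cdot|x)\,\|\,W_2(\cdot|y)\big)\\
&\ge2^{-2\lambda d_{\max}}I=\Omega(1).
\end{align*}
Here $\mathrm{KL}$ is relative entropy. The inequality uses~\eqref{eq:pos} and the fact that $\sum_xp_x\mathrm{KL}(W(\cdot|x)\|Q)\ge I$ for every pmf $Q$.

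Under $W_2^n(\cdot|\y)$, the variable $-\log W_2^n(\z|\y)$ is a sum of $n$ independent bounded terms, with mean $n(C+\iota)$. By Hoeffding's inequality, the set on which $W_2^n(\z|\y)>2^{-n(C+\iota/2)}$ has mass $2^{-\Omega(n)}$. On this set, bound one factor of $c_{\z}^2$ by $K$ and the other by~\eqref{eq:cz}. Elsewhere, use~\eqref{eq:cz} for both. This yields
\[
\sum_{\z}c_{\z}^2\le O(n^2)K2^{2nC-\Omega(n)}+O(n^4)2^{3nC-n\iota/2},
\]
which is $M^32^{-\Omega(n)}$. Substitution in~\eqref{eq:load} ends the proof.
\end{IEEEproof}

Fix such a labeling, and keep the resulting $j(\x,m)$ and $\ell(\y)$. By i), unlabeled points can be added to the label classes until each class $\mathcal{Y}_m$ has exactly $\lfloor r/M\rfloor$ members. The classes then cover a fraction $\kappa\ge1-M/r\ge1-\eta$ of $\T$.

We apply Lemma~\ref{lem:complete} with $\mathcal{Y}=\T$. If $j=j(\x,m)$ is finite, the trial outputs $\sigma_j\x$ with probability $1-3\eta$; in all other cases it fails. By iii),
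\[
\psi(\y)=\kappa(1-3\eta)\,\ell(\y)/M<1,
\]
so the code is perfect. For every host in $\T$, its payload is $\E\{L\}=\kappa k\ge\log M_0-c_4-2$.

We finally bound the distortion at a fixed host. By ii) with $i=K/M$, the position $j(\x,m)$ is infinite for a fraction at most $2\eta$ of the messages. The output thus comes from the trial step with probability at least $1-6\eta$. For $j\le K$, Lemma~\ref{lem:ball} applied at $M\lceil j/M\rceil$ gives
\[
d_j\le nD+\frac{O(1)-c_4}{\lambda}+\frac{\lceil j/M\rceil-1}{\lambda},
\]
where the $O(1)$ term does not depend on $c_4$. Also, by ii),
\[
\frac1M\sum_{m:\,j<\infty}\big(\lceil j/M\rceil-1\big)\le\sum_{i=1}^{K/M}(e^{-i/2}+\eta)\le2.
\]
For large $n$ we conclude that
\[
\E\{d(\x,\Y)\}\le nD+\frac{O(1)-c_4}{\lambda}+6\eta nd_{\max}.
\]
This is at most $nD$ once $c_4$ is large enough, and part~b) follows.\hfill$\blacksquare$

\section{Comparison with Partitioned Permutation Coding}
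\label{sec:compare}
\textit{Example 1}: Take a binary host with equally many zeros and ones, and Hamming distortion $D\le1/2$. Here $C=h(D)$. In partitioned permutation coding, a part with a fraction $\beta$ of ones has distortion $\nu=2\beta(1-\beta)$ per element~\cite{balado}. Its rate is at most
\[
h(\beta)=1-\frac{1}{\ln2}\sum_{i\ge1}\frac{(1-2\nu)^i}{2i(2i-1)},
\]
which is concave and increasing in $\nu$. By Jensen's inequality, no partitioning exceeds the rate $h\big((1-\sqrt{1-2D})/2\big)$. For $D=0.1$ this is below $0.299$ bits/host element, while the rate in Theorem~\ref{thm:main} approaches $h(0.1)>0.468$.

\textit{Example 2}: Take squared error, $D=1/2$, and a flat histogram on $256$ consecutive integers. The rate of every partitioned permutation code is below $\frac12\log(2\pi e(D/2+1/12))<1.255$, by the upper bound in~\cite{balado}. Now consider the channel that moves a symbol to each existing neighbor with probability $1/4$ and otherwise keeps it. It is feasible in~\eqref{eq:cap}, so $C\ge1.5\cdot254/256>1.488$. The upper bound in~\cite{balado} is therefore specific to partitioning, and our codes exceed it for long hosts.

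\section{Concluding Remarks}
\label{sec:conclusions}
Under an average distortion constraint, the capacity~\eqref{eq:cap} is compatible with exact perfection, universality, error-free decoding and the absence of a key, at a cost polynomial in the inverse gap. For interior parameters, the unavoidable loss at length $n$ is $(q/2)\log n+O(1)$ bits.

The exponent 23 has not been optimized, and the parameters of Theorem~\ref{thm:main} are far from practical. We do not know whether efficient codes can attain the loss in Theorem~\ref{thm:limit}. Nor does our construction bound the distortion of every single output, since a repaired segment may be far from its host. An efficient code with the same properties under an almost sure constraint remains to be found.

\appendix[Proof of Lemma~\ref{lem:ball}]
Fix $\x\in\T$, draw $\Y$ from $W^n(\cdot|\x)$, and put $\Delta\triangleq2d(1,2)$. For real $z$, define
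\[
\mu(z)\triangleq\Pr\{\Y\in\T,\ z-\Delta<d(\x,\Y)\le z\}.
\]
We first show that
\begin{equation}
\begin{aligned}
\mu(z)&=O(n^{-q/2})&&\text{for all }z,\\
\mu(z)&=\Omega(n^{-q/2})&&\text{if }|z-nD|\le\sqrt n.
\end{aligned}
\label{eq:mu}
\end{equation}

Consider a multinomial vector with $t$ trials and a pmf $\mathbf{f}$ whose entries are $\Omega(1)$. Stirling's formula, in the form $k!=\Theta(\sqrt{k+1}\,(k/e)^k)$, shows that the outcome $\mathbf{k}$ has probability
\[
\Theta\Big(\sqrt{t/\textstyle\prod_v(k_v+1)}\Big)\,2^{-t\,\mathrm{KL}(\mathbf{k}/t\|\mathbf{f})}.
\]
By Pinsker's inequality and the $\chi^2$ upper bound, the relative entropy is $\Theta(\|\mathbf{k}/t-\mathbf{f}\|^2)$. If every $k_v\ge tf_v/2$, the square root is $\Theta(t^{-(q-1)/2})$. Otherwise the relative entropy is $\Omega(1)$, and half of the exponent absorbs any fixed power of $t$.

The rows of the joint histogram of $(\x,\Y)$ are independent multinomials of this kind, with $\Theta(n)$ trials each, by~\eqref{eq:pos}. Hence a nonnegative integer matrix $J$ with row sums $\hh$ has probability at most
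\begin{equation}
O(n^{-q(q-1)/2})\exp\big(-\Omega(\|J-nP\|^2/n)\big).
\label{eq:local}
\end{equation}
Its probability is $\Omega(n^{-q(q-1)/2})$ when $\|J-nP\|=O(\sqrt n)$.

The event $\Y\in\T$ says that the column sums are also $\hh$. Integer matrices with these margins are parametrized by their entries $J_{v,v'}$ with $v,v'\ge2$. Raising $J_{2,2}$ by one raises $J_{1,1}$ and lowers $J_{1,2}$ and $J_{2,1}$, which lowers the distortion by $\Delta$. So, for each choice of the other $(q-1)^2-1$ parameters, exactly one integer $J_{2,2}$ puts the distortion in $(z-\Delta,z]$. Summing~\eqref{eq:local} over those parameters contributes a factor $O(\sqrt n)$ for each. As $(q-1)^2-1-q(q-1)=-q$, the first line of~\eqref{eq:mu} follows.

For the second line, restrict each of those parameters to lie within $\sqrt n$ of the corresponding entry of $nP$. The matrix $nP$ has margins $\hh$ and distortion $nD$. By linearity, $J_{2,2}$, and then every entry of $J$, is within $O(\sqrt n)$ of its value in $nP$. For large $n$ these matrices are nonnegative. There are $\Omega(n^{((q-1)^2-1)/2})$ of them, and~\eqref{eq:mu} is proved.

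By~\eqref{eq:wn}, the number of $\y\in\T$ with distortion in $(z-\Delta,z]$ is $\Theta(\mu(z)2^{nC+\lambda(z-nD)})$. Summing the upper bounds at $z,z-\Delta,z-2\Delta,\ldots$ gives a geometric series. Thus at most $O(M_02^{\lambda(z-nD)})$ points have distortion at most $z$, and the choice $z=d_j$ proves the first claim of the lemma.

For the second claim, take $z=nD+(\log(j/M_0)+c)/\lambda$ with $c$ a large constant. Then $|z-nD|=O(\log n)$. By the second line of~\eqref{eq:mu}, at least $j$ points have distortion in $(z-\Delta,z]$. Hence $j\le r$ and $d_j\le z$.\hfill$\blacksquare$

\end{document}
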